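# THE CONVEX ENVELOPE OF THE K-CUT FUNCTION FROM ONE CUT TREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an undirected graph with $n$ nodes and nonnegative edge weights, let $f(k)$ be the minimum weight of a $k$-cut, $2\le k\le n$. Barahona proved that the convex envelope of $f$ can be obtained from $O(n^4)$ minimum cut problems. We give a short proof that uses neither matroids nor submodular function minimization, and lowers the bound to $n^3$. The key fact is that, for every multiplier, the Lagrangian relaxation over partitions with at least two parts has an optimal solution that refines one of the $n-1$ cuts of a Gomory–Hu tree.

**Key words.** $k$-cut problem, convex envelope, Gomory–Hu tree, minimum cut

**AMS subject classifications.** 90C27, 05C85

## 1. Introduction

Consider an undirected graph $G=(V,E)$ with $n\ge2$ nodes and edge weights $w\ge0$. For a partition $\mathcal P$ of $V$ into nonempty parts, let $\delta(\mathcal P)$ be the set of edges joining different parts, and $w(\delta(\mathcal P))$ their total weight. The *$k$-cut problem* asks for

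$$f(k)=\min\{w(\delta(\mathcal P)) : |\mathcal P|=k\},\qquad 2\le k\le n.$$

Goldschmidt and Hochbaum [10] showed that it is NP-hard in general and polynomial for fixed $k$.

Let $g$ be the *convex envelope* of $f$, that is, the largest convex function on $\{2,\dots,n\}$ that nowhere exceeds $f$. Barahona [4] showed that $g$ can be computed with $O(n^4)$ minimum cut problems. His algorithm solves, for $O(n)$ values of $\lambda$, the *multicut problem*

$$\text{minimize } w(\delta(\mathcal P))-\lambda|\mathcal P|\quad\text{subject to } |\mathcal P|\ge2. \tag{1.1}$$

The difficulty lies in the constraint $|\mathcal P|\ge2$. Without it, (1.1) is Cunningham's attack problem [8], which takes only $O(n)$ minimum cuts [3, 1]. As $\lambda$ varies, the solutions of the attack problem give the principal sequence of partitions [12]; see [7] for its connection with $k$-cuts and [6] for a recent fast algorithm. That sequence yields a different envelope, the one that includes the point $(1,0)$. On a cycle with unit weights, for instance, it yields $n(k-1)/(n-1)$, whereas $g(k)=f(k)=k$.

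To handle the constraint, [4] relies on the algorithm of Baïou, Barahona and Mahjoub [2]. There the polymatroid greedy algorithm is used to show that the attack value of an induced subgraph is a submodular function of its node set. From this a symmetric submodular function is built and minimized with Queyranne's algorithm [13]. So far this gives $O(n^5)$ minimum cuts for $g$, and a further argument, which reuses work between evaluations, brings the bound to $O(n^4)$. More recently, Bérczi et al. [5] treated partitions that separate two given elements, for general submodular functions. Their theory also implies that (1.1) is polynomial.

We replace this machinery by the following rule.

> *Try each of the $n-1$ cuts of a Gomory–Hu tree, and solve the unconstrained problem on its two sides.*

Its proof, in Lemmas 2.6 and 2.7, only compares an optimal partition with a few simple competitors. It solves (1.1) with $O(n^2)$ minimum cuts, against $O(n^3)$ in [2], and so gives $g$ with $O(n^3)$. The one result that we use without proof is the classical theorem of Gomory and Hu [11].

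We have not found this rule in the literature. Two related ideas are known: one part of an optimal $k$-cut is recovered in [10] from a minimum cut between two *sets* of terminals, and Saran and Vazirani [14] use the Gomory–Hu tree to *approximate* $k$-cuts. Our other two ingredients are not new, and we prove them to keep the argument complete. Lemma 2.3 is the algorithm for the attack problem [3], in the node-by-node form of [1]. The search over $\lambda$ is that of Eisner and Severance [9], and [4] uses the same method.

Section 2 solves the multicut problem. Section 3 derives the convex envelope and states the main theorem.

## 2. The multicut problem

We start with some notation. By a *minimum cut problem* we mean finding a minimum $s$-$t$ cut in an undirected graph with nonnegative weights and at most $n$ nodes. For disjoint $A,B\subseteq V$, let $w(A,B)$ be the weight of the edges between them, and let $d(A)=w(A,V\setminus A)$.

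Fix $\lambda$. Define the *cost* of a set $S$, and of a family $\mathcal A$ of sets, by

$$c(S)=d(S)-2\lambda,\qquad c(\mathcal A)=\sum_{S\in\mathcal A}c(S).$$

Then $c(S)=c(V\setminus S)$, and the cost of a partition of $V$ is twice its value in (1.1). If $\mathcal A$ partitions a set $U$ into $q$ parts, and the edges joining different parts weigh $W$, then

$$c(\mathcal A)-c(U)=2\big(W-\lambda(q-1)\big). \tag{2.1}$$

The *shores* of an edge $uv$ of a tree $T$ are the node sets of the two components of $T-uv$. Gomory and Hu [11] showed how to construct, with $n-1$ minimum cut problems, a tree $T$ on $V$ in which the shores of every edge $uv$ define a minimum $u$-$v$ cut of $G$. Fix such a tree; it does not depend on $\lambda$. In our notation,

$$c(X)\le c(S)\quad\text{if $X$ is a shore of $uv$ and $S$ contains exactly one of $u,v$.} \tag{2.2}$$

The first lemma solves the unconstrained problem, in which a partition with a single part is allowed.

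**Lemma 2.3** (cf. [3, 1]). *A cheapest partition of a nonempty set $X\subsetneq V$ can be found with $|X|-1$ minimum cut problems.*

*Proof.* We begin with one node and add the others one at a time. Let $\mathcal Q$ be a cheapest partition of $U\subsetneq X$, and let $v\in X\setminus U$. Let $\mathcal Q'$ be a cheapest partition of $U\cup\{v\}$ with as few parts as possible.

Suppose that some $R\in\mathcal Q$ meets $q\ge2$ parts of $\mathcal Q'$. Splitting $R$ into these $q$ pieces does not improve $\mathcal Q$, so by (2.1) the edges between the pieces weigh at least $\lambda(q-1)$. By (2.1) again, merging those $q$ parts of $\mathcal Q'$ does not increase its cost, a contradiction.

Hence the part $Y$ of $\mathcal Q'$ that contains $v$ consists of $v$ and some parts of $\mathcal Q$. The remaining parts of $\mathcal Q$ form a cheapest partition of $U\setminus Y$, since otherwise $\mathcal Q$ could be improved. So it suffices to minimize, over sets $Y$ of this form,

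$$c(Y)+\sum_{R\in\mathcal Q,\ R\not\subseteq Y}c(R). \tag{2.4}$$

Shrink each $R\in\mathcal Q$ to a node, and shrink $V\setminus(U\cup\{v\})$ to a node $t$. For each $R$ add an edge of weight $|c(R)|$, joining $R$ to $v$ if $c(R)\ge0$ and to $t$ otherwise. The weight of the $v$-$t$ cut defined by $Y$ differs from (2.4) by a constant, so one minimum cut gives the best $Y$. □

For the rest of this section, let $\mathcal P$ be an optimal solution of (1.1) with as few parts as possible. Splitting a part of $\mathcal P$ cannot decrease the cost, and

$$c(\mathcal P)<c(\mathcal P')\quad\text{for every partition $\mathcal P'$ of $V$ with } 2\le|\mathcal P'|<|\mathcal P|. \tag{2.5}$$

In particular, merging two or more parts of $\mathcal P$, but not all, strictly increases the cost.

**Lemma 2.6.** *Suppose that $|\mathcal P|\ge3$. Let $X\subsetneq V$ have negative cost and meet at least two parts of $\mathcal P$. Then the family $\mathcal A$ of parts contained in $X$ satisfies $c(\mathcal A)<c(X)$.*

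*Proof.* If $X$ is a union of parts, merge them and apply (2.5). Otherwise $X$ *splits* some part $R$, meaning that $R\cap X$ and $R\setminus X$ are both nonempty. By (2.1), $w(R\cap X,R\setminus X)\ge\lambda$. The same holds for every split part, and $d(X)<2\lambda$, so $R$ is the only one. Thus $\mathcal A\ne\emptyset$.

Let $A$ be the union of $\mathcal A$, and let $B=V\setminus(A\cup R)$. Merging $\mathcal A$ shows that $c(\mathcal A)\le c(A)$.

If $B=\emptyset$, then $c(A)=c(R)$. Applying (2.5) to $\{X,V\setminus X\}$, we get

$$2c(\mathcal A)\le c(\mathcal A)+c(R)=c(\mathcal P)<2c(X).$$

If $B\neq\emptyset$, merging $\mathcal A$ with $R$ gives $c(\mathcal A)+c(R)<c(A\cup R)=c(B)$. Therefore

$$2c(\mathcal A)<c(A)+c(B)-c(R)=2w(A,B)-2\lambda\le2c(X).$$

The equality holds because $A,B,R$ partition $V$. The last inequality holds because $d(X)\ge w(A,B)+w(R\cap X,R\setminus X)\ge w(A,B)+\lambda$. □

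**Lemma 2.7.** *If $|\mathcal P|\ge3$, then some part of $\mathcal P$ is a shore of an edge of $T$.*

*Proof.* Let $S_0$ be a part of least cost. Merging all the other parts gives

$$(|\mathcal P|-1)\,c(S_0)\le c(\mathcal P\setminus\{S_0\})<c(V\setminus S_0)=c(S_0).$$

So $c(S_0)<0$, and some other part also has negative cost.

Root $T$ at a node of $S_0$. The *depth* of a part is the least depth of its nodes in $T$. Among the parts of negative cost, choose one of greatest depth, say $S$. It does not contain the root. Call $u\in S$ a *top node* if its parent is not in $S$, and let $D_u$ consist of $u$ and its descendants. Then $D_u$ is a shore of the edge from $u$ to its parent, and (2.2) gives

$$c(D_u)\le c(S)<0.$$

We claim that $D_u\subseteq S$. Let $\mathcal A$ be the family of parts contained in $D_u$. Every member of $\mathcal A$ other than $S$ consists of proper descendants of $u$, so it is deeper than $S$ and has nonnegative cost. Hence $c(\mathcal A)\ge c(S)\ge c(D_u)$, whether or not $S\in\mathcal A$. By Lemma 2.6, $D_u$ cannot meet two parts, and the claim follows.

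Every node of $S$ lies in $D_u$ for some top node $u$. By the claim, no top node is a proper descendant of another. So if there are $q$ top nodes, their sets $D_u$ partition $S$ into $q$ pieces. Since splitting $S$ does not decrease the cost,

$$c(S)\le\sum_u c(D_u)\le q\,c(S).$$

As $c(S)<0$, this forces $q=1$, and $S=D_u$. □

The algorithm for (1.1) is now the following. For each edge of $T$, use Lemma 2.3 to find cheapest partitions of its two shores. Together they form a partition of $V$ with at least two parts. Return the cheapest of these $n-1$ candidates.

If $|\mathcal P|\ge3$, then $\mathcal P$ consists of partitions of the two shores of the edge given by Lemma 2.7, so the candidate for that edge is optimal. If $\mathcal P=\{S,V\setminus S\}$, take an edge of $T$ between $S$ and $V\setminus S$. By (2.2) its two shores together cost at most $c(\mathcal P)$, so its candidate is optimal. Thus, once $T$ is known, (1.1) takes $(n-1)(n-2)$ minimum cut problems.

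## 3. The convex envelope

The two end values are known: $f(n)=w(E)$, and by (2.2) $f(2)$ is the least $d(X)$ over the shores $X$ in $T$. Every affine function that lies below $f$ also lies below $g$. Taking sufficiently steep ones shows that $g(2)=f(2)$ and $g(n)=f(n)$.

Suppose that we know $g(a)=f(a)$ and $g(b)=f(b)$, where $b-a\ge2$, and want the values in between. Let $\ell$ be the affine function that agrees with $f$ at $a$ and $b$. By convexity, $g\le\ell$ on $[a,b]$, and $g\ge\ell$ outside $(a,b)$.

Solve (1.1) with $\lambda$ equal to the slope of $\ell$, and let $p$ be the number of parts obtained. The solution is a minimum $p$-cut, so it gives $f(p)$. Moreover $p$ minimizes $f-\ell$. Put $\mu=f(p)-\ell(p)\le0$. Then $\ell+\mu\le g\le f$, with equality throughout at $p$. There are two cases.

- If $\mu=0$, then $g=\ell$ on $[a,b]$, and this interval is finished.
- If $\mu<0$, then $g(p)=f(p)<\ell(p)$, so $a<p<b$. We continue with $[a,p]$ and $[p,b]$.

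We start from $[2,n]$ and skip intervals with no integer in their interior. Each step determines at least one new value among $g(3),\dots,g(n-1)$. Including the construction of $T$, the number of minimum cut problems is therefore at most

$$(n-1)+(n-1)(n-2)(n-3)<n^3.$$

Each $\lambda$ is a difference of two values of $f$, divided by a positive integer less than $n$. So for rational weights all numbers have polynomial size, and the work outside the minimum cut problems is polynomial. Finally, $g=f$ when $f$ is convex. We have proved Barahona's theorem [4], with $n^3$ in place of $O(n^4)$.

**Theorem 3.1.** *For an undirected graph with $n\ge2$ nodes and nonnegative edge weights, the convex envelope of $f$ on $\{2,\dots,n\}$ can be computed with fewer than $n^3$ minimum cut problems and polynomially many further arithmetic operations. In particular, when $f$ is convex, all of its values can be computed in polynomial time.* □
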